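# Fixed Effects Overshoot: The Sign and Size of the Incidental Parameter Bias in Binary Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary choice models are routinely fitted with one intercept per individual or stratum. When each unit has a fixed number $T$ of observations, the estimated slope is inconsistent. It is widely believed to be biased *away from zero*, but this belief rests on exact calculations at $T=2$, expansions as $T\to\infty$, and numerical work in between.

We settle the question for the logit model. For every $T$ and every distribution of the fixed effects and an integrable scalar regressor, the estimator converges to $c$ times the true slope, with $1<c\le 2$. Both constants are sharp for each $T\ge3$. For a general activation fitted with its matching convex loss, overshooting holds in all designs if and only if the derivative of the activation is log-concave. We also prove that probit maximum likelihood overshoots at every $T$ when the true probabilities lie between 1% and 99%.

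## 1 Introduction

Panel data and matched studies are often analyzed by giving each of $N$ units its own intercept and maximizing the likelihood. With $T$ observations per unit, the noise in these intercepts does not vanish as $N\to\infty$, and it contaminates the common slope. This is the incidental parameter problem (Neyman and Scott, 1948). In the textbook example, the logit model with $T=2$, the estimator converges to twice the truth (Andersen, 1973).

For $T\ge3$, even the direction of the error has been a matter of numerical evidence. Heckman's (1981) probit simulations suggested a small bias toward zero. Later simulations for logit and probit found a bias away from zero (Katz, 2001; Greene, 2004). Does the estimator always overshoot, and can a longer logit panel ever be worse than a panel of length two?

We approach these questions through an idea from the study of calibration. Bai, Mei, Wang and Xiong (2021) proved that logistic regression with Gaussian inputs is over-confident when the number $\kappa$ of parameters per observation is small. They condition on the fitted value, express the error as the gap between the activation and a noise-smoothed copy of it, and read the sign from the shape of the activation. A panel has $\kappa=1/T$, and its noise is the error in the fitted intercept. This noise is discrete and can be infinite. Nevertheless, the idea determines the sign without requiring $\kappa$ to be small. Table 1 illustrates the resulting bounds.

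| $T$ | Lower bound | Exact, $\beta=-1$ | Exact, $\beta=1$ | Upper bound |
|---|---|---|---|---|
| 2 | 2 | 2 | 2 | 2 |
| 3 | 1.269 | 1.380 | 1.620 | 1.731 |
| 5 | 1.109 | 1.172 | 1.357 | 1.475 |
| 10 | 1.044 | 1.073 | 1.175 | 1.254 |

*Table 1: Limiting ratio of estimated to true logit slope, with one treated period and rare outcomes. Exact values come from (9), and bounds from Theorem 1 with $R=1$.*

The paper makes four contributions.

- **Fixed-effects logit always overshoots, by at most a factor of two.** For bounded regressors, we give explicit upper and lower bounds of order $1/T$ on the relative bias (Section 3).
- **The factor of two holds on every data set.** It bounds the discrepancy between the fixed-effects and conditional likelihoods, with any number of regressors (Section 3).
- **Overshooting is not universal.** Among matching losses, we characterize exactly which activations always overshoot (Section 4).
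- **Probit maximum likelihood overshoots at every $T$**, provided the true probabilities are not extreme (Section 4).

### 1.1 Related work

**Results at fixed $T$.** The factor of two at $T=2$ is classical (Andersen, 1973; Chamberlain, 1980), and Abrevaya (1997) gives it as an identity between estimators. For larger matched sets, the bias has been evaluated in particular designs (Breslow and Day, 1980, §7.1; Breslow, 1981). Wright and Douglas (1977) proposed the correction factor $(T-1)/T$ for the Rasch model. We know of no earlier theorem giving the sign, or a design-free upper bound, for arbitrary fixed $T$.

**Large-$T$ theory and corrections.** Hahn and Newey (2004) derive the leading term of the bias. The closest result on its sign is due to Fernández-Val (2009): for probit, the leading term is a positive definite matrix weighted average of the true coefficient. See Fernández-Val and Weidner (2018) for a review. Other work removes the bias to higher order or constructs orthogonal moments (Dhaene and Jochmans, 2015; Bonhomme, Jochmans and Weidner, 2024, 2026). Our results concern the entire bias of the uncorrected estimator.

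**Tools.** The conditional logit probabilities are the inclusion probabilities of rejective sampling (Hájek, 1964). Yu (2012) compares these across sample sizes by applying Newton's inequalities after deleting two units, and our Lemma B.1 uses the same device. The sign-change argument for log-concave kernels is a basic case of total positivity (Karlin, 1968).

## 2 Preliminaries

### 2.1 Model and estimator

Units are i.i.d. copies of $(\alpha,x,y)$, where $x\in\mathbb R^T$, $y\in\{0,1\}^T$ and $T\ge2$. Given $(\alpha,x)$, the outcomes are independent, with
$$\mathbb P(y_t=1\mid\alpha,x)=\sigma(\eta_t),\qquad \eta_t=\alpha+\beta x_t .$$
The unobserved effect $\alpha$ may depend on $x$ in any way. Write $\operatorname{range}(v)=\max_t v_t-\min_t v_t$.

**Assumption A.** The activation $\sigma$ is a twice continuously differentiable distribution function with $\sigma'>0$ and finite mean. The slope $\beta$ is nonzero, and $0<\mathbb E\operatorname{range}(x)<\infty$.

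We consider two criteria $\ell(y,z)$, with score $\psi=\partial_z\ell$.

- The *matching loss* has $\ell(y,z)=yz-\int_{-\infty}^z\sigma$, so $\psi=y-\sigma(z)$. This is the family studied by Bai et al. For the logistic activation it is maximum likelihood.
- The *probit likelihood* has $\sigma=\Phi$ and $\ell(y,z)=\log\Phi((2y-1)z)$. We use it only when $\operatorname{range}(x)$ is bounded.

For non-constant $y$, let $G(y;v)=\max_u\sum_t\ell(y_t,v_t+u)$. Units with constant $y$ have infinite fitted intercepts and drop out, so for them we set $G=0$. The fixed-effects estimator and its population objective are
$$\hat\beta=\arg\max_\theta\sum_{i=1}^N G(y_i;\theta x_i),\qquad Q(\theta)=\mathbb E\,G(y;\theta x).$$
As $N\to\infty$, $\hat\beta$ converges almost surely to the unique maximizer $\beta_T$ of the strictly concave function $Q$ (Lemma A.1).

### 2.2 Overshooting and undershooting

The estimator **overshoots** if $\beta_T/\beta>1$ and **undershoots** if $\beta_T/\beta<1$.

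Let $\delta$ be the error in the intercept fitted at the true slope, so that $\sum_t\psi(y_t,\eta_t+\delta)=0$. Set $\delta=+\infty$ if all outcomes are one, and $\delta=-\infty$ if all are zero. Then
$$\beta Q'(\beta)=\mathbb E U,\qquad U=\sum_t\eta_t\,\psi(y_t,\eta_t+\delta). \tag{1}$$
Here $U=0$ if $y$ or $\eta$ is constant. By concavity, overshooting is equivalent to $\mathbb EU>0$.

## 3 Fixed-effects logit overshoots

Define
$$c_-(R)=1+\frac1{1+(T-2)e^{R}},\qquad c_+(R)=1+\frac1{1+(T-2)e^{-R}}.$$

**Theorem 1 (Logit overshoots by at most a factor of two).** *Let $\sigma$ be logistic and let Assumption A hold.*

*(a) We have $1<\beta_T/\beta\le2$, with equality exactly when $T=2$.*

*(b) If $\operatorname{range}(\beta x)\le R$ almost surely, then $c_-(R)\le\beta_T/\beta\le c_+(R)$.*

*(c) For each $T\ge3$, the infimum of $\beta_T/\beta$ over all models is $1$ and the supremum is $2$.*

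**Relation to the classical formulas.** At $T=2$, both bounds in (b) equal Andersen's factor. As $R\to0$, both tend to $T/(T-1)$, so the Wright–Douglas correction is exact in the weak-signal limit. For fixed $R$, the relative bias is $\Theta(1/T)$, uniformly over the fixed effects. Part (c) shows that without a bound on $R$, a long panel can be almost as biased as a panel of length two.

**Finite samples and several regressors.** Now let $x_{it}\in\mathbb R^d$, and allow units of different lengths. Let $\ell_P(\theta)=\sum_iG(y_i;(\theta^\top x_{it})_t)$ be the profile log-likelihood. Let $\ell_C$ be the log-likelihood conditional on each unit's total. Normalize both to vanish at zero.

**Corollary 2.** *Consider the logit model. In (a) and (b), fix any data set in which every $\theta\neq0$ gives a non-constant index $\theta^\top x_{it}$ within some unit with non-constant outcomes.*

*(a) For all $\theta$, $\ \frac12\ell_P(2\theta)\le\ell_C(\theta)\le\ell_P(\theta)$. Hence the likelihood ratio statistics for $\beta=0$ satisfy $\mathrm{LR}_C\le\mathrm{LR}_P\le2\,\mathrm{LR}_C$.*

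*(b) If $\hat\beta$ exists and is nonzero, the maximizer of $\lambda\mapsto\ell_C(\lambda\hat\beta)$ lies in $[\frac12,1)$. For $d=1$, the conditional estimator $\hat\beta_C$ therefore satisfies $1<\hat\beta/\hat\beta_C\le2$.*

*(c) In the population model, suppose $x_t=\bar x+\varepsilon_t$, where the $\varepsilon_t$ are i.i.d. $\mathsf N(0,\Sigma)$ with $\Sigma\succ0$, independent of $(\alpha,\bar x)$. Then $\beta_T=c\beta$ for some $c\in(1,2]$.*

Some condition like that in (c) is needed for a coordinatewise statement. Appendix D.1 gives a design in which a zero coefficient has a nonzero limit.

### 3.1 Proof sketch of Theorem 1

**Closed-form expression for the error.** The fitted intercept depends on $y$ only through $s=\sum_ty_t$. For an index vector $v$ and $0<s<T$, let $p_t(v)=\sigma(v_t+u)$, with $u$ chosen so that $\sum_tp_t(v)=s$. Let $\pi_t(v)$ be the probability that $y_t=1$ given $s$, under the index $v$. Then
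$$Q'(\theta)=\mathbb E\Big[\mathbf 1\{0<s<T\}\sum_tx_t\big(\pi_t(\beta x)-p_t(\theta x)\big)\Big]. \tag{2}$$
Each difference is a calibration error: the actual probability given the fit, minus the fitted probability.

**Conditioning stretches the logits.** We show that every gap $\operatorname{logit}\pi_i-\operatorname{logit}\pi_j$ equals $v_i-v_j$ times a factor in $[c_-(R),c_+(R)]$. The fitted probabilities must match this spread, which forces the slope up by a factor in the same interval.

## 4 Overshooting is common but not universal

Other activations have no sufficient statistic to condition on. For matching losses the answer is nevertheless exact.

**Theorem 3 (Characterization of overshooting).** *Let Assumption A hold, and use the matching loss.*

*(a) If $\sigma'$ is log-concave, then $\beta_T/\beta>1$ for every $T$ and every design.*

*(b) Otherwise, for every sufficiently large even $T$, there is a design with a two-valued regressor for which $0<\beta_T/\beta<1$.*

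**Interpretation.** The logistic, Gaussian and extreme-value activations always overshoot. Student's $t$ activations with more than one degree of freedom can undershoot. The weak inequality $\beta Q'(\beta)\ge0$ behind (a) uses only the conditional means of the outcomes, so it survives arbitrary serial dependence.

Probit models are usually fitted by maximum likelihood, which Theorem 3 does not cover.

**Theorem 4 (Probit maximum likelihood overshoots).** *Let Assumption A hold with $\sigma=\Phi$, and use the probit likelihood. If $|\eta_t|\le2.4$ for all $t$ almost surely, then $\beta_T/\beta>1$, for every $T$.*

The condition holds whenever all true probabilities lie in $[0.01,0.99]$. The fitted probabilities are unrestricted. We have not been able to remove the condition, which enters only in the last part of the proof of Lemma C.2.

## 5 Overview of analysis

### 5.1 The smoothed activation

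Fix $\eta$ and use the matching loss. Define
$$D(z)=\sigma(z)-\mathbb E\,\sigma(z+\delta).$$
This is the analogue of the calibration error formula of Bai et al., with $\delta$ in place of their Gaussian noise. The equation defining $\delta$, together with (1), gives
$$\sum_tD(\eta_t)=0,\qquad \mathbb EU=\sum_t\eta_tD(\eta_t). \tag{3}$$
Log-concavity makes $D/\sigma'$ monotone whatever the law of $\delta$, and this fixes the sign of $\mathbb EU$. For the converse, a local expansion at small $\kappa=1/T$ turns any failure of log-concavity into the opposite sign.

### 5.2 Determining the sign for probit

The probit score is $h(z)(y-\Phi(z))$, where the weight $h$ is evaluated at the fitted index and is therefore correlated with $y$. We center $\eta$ at a point that moves with the fitted intercept, chosen so that the smoothing term cancels exactly. What remains is an integral of covariances between the outcomes and the events $\{\delta>u\}$. Each such event is a weighted majority vote, so the covariances inherit an ordering from the weights. This reduces a statement about $T$ observations to inequalities that do not involve $T$.

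## 6 Conclusion

The incidental parameter bias of the static logit slope points away from zero at every panel length, and Andersen's factor of two is the worst case. For matching losses, log-concavity is exactly what guarantees this sign. The same sign holds for probit maximum likelihood when the probabilities are not extreme. Unrestricted probit indices, and maximum likelihood with other log-concave activations, remain open.

## A Technical tools

**Lemma A.1.** *$Q$ is finite and strictly concave, with a unique maximizer $\beta_T$, and may be differentiated under the expectation. Also $\hat\beta\to\beta_T$ almost surely.*

*Proof.* Each $\ell(y,\cdot)$ is strictly concave and bounded above, and tends to $-\infty$ as $(2y-1)z\to-\infty$. So $\theta\mapsto G(y;\theta x)$ is concave, and strictly so when $x$ and $y$ are non-constant. Its derivative is $\sum_tx_t\psi(y_t,\theta x_t+\hat u)$ at the maximizing intercept $\hat u$. For the matching loss this is at most $T\operatorname{range}(x)$ in absolute value. For probit it is locally bounded, since it depends continuously on the bounded differences of $x$.

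With positive probability, some pair has $y_i=1$, $y_j=0$ and $x_i<x_j$, and then $G\to-\infty$ as $\theta\to\infty$. Fatou's lemma gives $Q\to-\infty$, and likewise as $\theta\to-\infty$. Finally, the strong law gives pointwise convergence of the averaged sample objectives. For concave functions this convergence is locally uniform, so the maximizers converge. ∎

For the probit analysis, let $\phi=\Phi'$, $\bar\Phi=1-\Phi$ and $Z\sim\mathsf N(0,1)$. Set
$$a=\frac\phi\Phi,\qquad b=\frac\phi{\bar\Phi},\qquad h=a+b=\frac{\phi}{\Phi\bar\Phi},\qquad k=\frac{h'}h,$$
and $b_0=b(0)=\sqrt{2/\pi}$, $k_0=4/\pi-1<0.274$.

Recall that $b(z)=\mathbb E[Z\mid Z>z]$ and $b'=b(b-z)=1-V\in(0,1)$, where $V(z)=\operatorname{Var}(Z\mid Z>z)$. Hence $(\log b)'=b-z$ is positive and decreasing. Differentiation gives
$$k=b-z-a,\qquad k'=a(z+a)-V.$$
We use three values from the normal table: $a(1)<0.288$, $b(1.5)<1.94$ and $b(2.4)<2.74$.

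**Lemma A.2.** *The function $h$ is even, $h\ge2b_0$, and $k'\le k_0$. For $z\ge0$,*
$$0\le k(z)\le\min\{k_0z,\ (1-\pi/4)\,b(z),\ 0.44\}.$$

*Proof.* We have
$$\Phi(z)\bar\Phi(z)=\frac1\pi\int_0^1\frac{e^{-z^2(1+s^2)/2}}{1+s^2}\,ds$$
(Owen, 1956), as both sides have the same derivative and agree at zero. So $k(z)=z\,\mathbb E_z[s^2]$, where $s$ has density proportional to $e^{-z^2s^2/2}/(1+s^2)$ on $[0,1]$. This expectation decreases in $|z|$ and equals $k_0$ at zero. It follows that $k'\le k_0$, that $0\le k\le k_0z$ for $z\ge0$, and that $h\ge h(0)=2b_0$.

Adding $k/k_0\le z$ to $k\le b-z$ gives $k\le(1-\pi/4)b$. For the bound $0.44$, use $k\le k_0z$ when $z\le1.5$, and $k\le b-z$ otherwise. ∎

Let $m=m(\eta,z)$ be the mean of $Z$ conditioned to lie between $\eta$ and $z$. Let
$$\mu(\eta,z)=\partial_zm=\frac{\phi(z)(z-m)}{\Phi(z)-\Phi(\eta)},\qquad \mu(z,z)=\tfrac12.$$
A density on $[0,\infty)$ bounded by $M$ has mean at least $1/(2M)$ and variance at least $1/(12M^2)$, the uniform density being extremal. So if $\phi_{\max}$ is the maximum of $\phi$ between $\eta$ and $z$,
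$$|z-m|\ge\frac{|\Phi(z)-\Phi(\eta)|}{2\phi_{\max}},\qquad \mu\ge\frac{\phi(z)}{2\phi_{\max}}. \tag{4}$$
Likewise, $V(z)\ge1/(12b(z)^2)$ for $z\ge0$.

**Lemma A.3.** *For all $\eta$ and $z$, $\ \mu(\eta,z)>k'(z)$.*

*Proof.* By symmetry take $z\ge0$. If $z\le1$ or $\eta\ge z$, then (4) gives $\mu\ge e^{-1/2}/2>k_0$.

Suppose $z>1$ and $\eta<z$. Then
$$\partial_\eta\mu=\frac{\phi(z)\phi(\eta)(\eta+z-2m)}{(\Phi(z)-\Phi(\eta))^2}.$$
This has the sign of $\eta+z$, because the truncated mean is closer to zero than the midpoint. Hence
$$\mu\ge\mu(-z,z)=\frac{za}{1-a/b}\ge za(1+a/b),$$
with $a,b$ evaluated at $z$. Therefore
$$k'-\mu\le\frac{a^2(b-z)}b-V=\frac{a^2b'}{b^2}-V\le\frac{a^2-1/12}{b^2}<0,$$
since $a(z)^2<0.288^2<1/12$. ∎

## B Closed form for the conditional logit probabilities

**Lemma B.1.** *Let $0<s<T$ and $\operatorname{range}(v)\le R$. If $v_i>v_j$, then*
$$c_-(R)\le\frac{\operatorname{logit}\pi_i(v)-\operatorname{logit}\pi_j(v)}{v_i-v_j}\le c_+(R).$$
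*Consequently,*
$$\sum_tv_t\,p_t(c_-(R)v)\ \le\ \sum_tv_t\,\pi_t(v)\ \le\ \sum_tv_t\,p_t(c_+(R)v). \tag{5}$$

*Proof.* Let $e_r$ denote the elementary symmetric polynomials, taken to be zero for indices out of range. Then
$$\frac{\pi_i}{1-\pi_i}=e^{v_i}\,\frac{e_{s-1}((e^{v_t})_{t\ne i})}{e_s((e^{v_t})_{t\ne i})}.$$
For $\zeta\in[v_j,v_i]$, form the $T-1$ weights $w=(e^\zeta,(e^{v_t})_{t\ne i,j})$ and set $g(\zeta)=\log(e_s(w)/e_{s-1}(w))$. Then
$$\operatorname{logit}\pi_i-\operatorname{logit}\pi_j=v_i-v_j+g(v_i)-g(v_j).$$

Let $\Delta_l=\partial\log(e_s/e_{s-1})/\partial\log w_l$, so that $g'=\Delta_1$. Homogeneity gives $\sum_l\Delta_l=1$. Writing $w_{-l}$ for $w$ without its $l$th entry, differentiation gives
$$\Delta_l=\frac{w_l\,[e_{s-1}^2-e_se_{s-2}](w_{-l})}{e_s(w)\,e_{s-1}(w)}.$$
Fix $l\ne1$, and let $E_r$ be $e_r$ evaluated without $w_1$ and $w_l$. The numerators of $\Delta_1$ and $\Delta_l$ are $w_1P(w_l)$ and $w_lP(w_1)$, where
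$$P(\omega)=(E_{s-1}^2-E_sE_{s-2})+(E_{s-1}E_{s-2}-E_sE_{s-3})\,\omega+(E_{s-2}^2-E_{s-1}E_{s-3})\,\omega^2.$$
All three coefficients are nonnegative, since $(E_r)$ is log-concave by Newton's inequalities. Comparing term by term gives $e^{-R}\Delta_1\le\Delta_l\le e^R\Delta_1$. Summing over $l$ yields $c_-(R)\le1+g'\le c_+(R)$, which proves the first claim.

It follows that $\operatorname{logit}\pi_t(v)-\operatorname{logit}p_t(c_-v)$ is a nondecreasing function of $v_t$. So there is a $v_*$ with $(v_t-v_*)(\pi_t(v)-p_t(c_-v))\ge0$ for all $t$. Both probability vectors sum to $s$, so summing over $t$ gives the left inequality in (5). The right inequality follows in the same way. ∎

## C Analysis of the probit score

Fix a non-constant $\eta\in[-2.4,2.4]^T$. Expectations in this appendix are over $y$. In function arguments, $\eta$ also denotes a scalar.

For $u\in\mathbb R$ write $z=\eta+u$ and $z_t=\eta_t+u$. Suppressing the dependence on $u$, define
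$$\bar\phi(\eta)=\int_0^1\phi(\eta+su)\,ds,\qquad \xi(\eta)=\partial_u\log\bar\phi(\eta),$$
$$\chi(\eta)=k(z)+\xi(\eta),\qquad \rho(\eta)=\bar\Phi(\eta)/\bar\phi(\eta).$$
Since $\partial_\eta\log\bar\phi=-m(\eta,z)$, we have $\xi'=-\mu<0$. By Lemma A.3, $\chi$ is also strictly decreasing.

Define weights, a moving center, and its speed:
$$\nu_t=h(z_t)\bar\phi(\eta_t),\qquad c=c(u)=\frac{\sum_t\nu_t\eta_t}{\sum_t\nu_t},\qquad\lambda=-c'(u).$$
As $\partial_u\log\nu_t=\chi(\eta_t)$, we have $\lambda=-\operatorname{Cov}_\nu(\eta,\chi(\eta))>0$. Thus
$$\sum_t\nu_t(\eta_t-c)=0,\qquad\sum_t\nu_t\big[\lambda+(\eta_t-c)\chi(\eta_t)\big]=0. \tag{6}$$

### C.1 An integral representation

**Lemma C.1.** *Let $\gamma_t=\mathbb P(\delta>u)-\mathbb P(\delta>u\mid y_t=0)$ and $f(\eta)=\rho(\eta)[\lambda+(\eta-c)k(z)]$. Then*
$$\mathbb EU=\lim_{M\to\infty}\int_{-M}^M\Psi(u)\,du,\qquad\Psi(u)=\sum_t\gamma_t\nu_tf(\eta_t).$$

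*Proof.* Put
$$W(y,u)=\sum_t(\eta_t-c(u))\,h(z_t)\,(y_t-\Phi(\eta_t)).$$
It has mean zero for each fixed $u$. Since $h(z_t)(\Phi(z_t)-\Phi(\eta_t))=u\nu_t$, the first identity in (6) shows that also
$$W(y,u)=\sum_t(\eta_t-c(u))\,\psi(y_t,z_t).$$
Hence $W(y,\delta)=U$ when $\delta$ is finite. For constant $y$, $W(y,u)\to0=U$ as $u\to\delta$, because $c$ is bounded.

Let $\delta_M$ be $\delta$ clipped to $[-M,M]$. There are finitely many outcomes, so $\mathbb EW(y,\delta_M)\to\mathbb EU$. Also
$$\mathbb EW(y,\delta_M)=\int_{-M}^M\mathbb E\big[\partial_uW(y,u)\,\mathbf 1\{\delta>u\}\big]du.$$
The integrand equals
$$\sum_th(z_t)\big[\lambda+(\eta_t-c)k(z_t)\big]\operatorname{Cov}(y_t,\mathbf 1\{\delta>u\}). \tag{7}$$
The covariance is $\bar\Phi(\eta_t)\gamma_t$, and $h(z_t)\bar\Phi(\eta_t)=\nu_t\rho(\eta_t)$. ∎

### C.2 Scalar inequalities

**Lemma C.2.** *Let $u\neq0$. Then $\rho$ is decreasing and convex. For any $\eta,c\le2.4$ with $\eta+u\ge0$ and $c+u\ge0$,*
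$$k(\eta+u)\,\Big|\frac{\rho(\eta)}{\rho(c)}-1\Big|\le|\xi(\eta)-\xi(c)|. \tag{8}$$

*Proof.* Let $\Lambda(\eta)=|\int_\eta^{\eta+u}b|$. Then $\rho=|u|/(e^\Lambda-1)+\max(u,0)$. The function $\Lambda$ is increasing, so $\rho$ is decreasing. It is also log-concave, being the convolution of $b$ with the indicator of an interval. Now $\rho''$ has the sign of $\Lambda'^2\coth(\Lambda/2)-\Lambda''$. This is nonnegative, because $\coth(\Lambda/2)\ge2/\Lambda$ and $\Lambda''\le\Lambda'^2/\Lambda$.

For (8), set $\tau=1/\rho$, so that $(\log\tau)'(s)=b(s)-m(s,s+u)$. The right side of (8) is
$$I=\Big|\int_\eta^c\mu(s,s+u)\,ds\Big|.$$

**Case $u>0$.** For $s$ with $\zeta=s+u\ge0$, let $m=m(s,\zeta)$ and $\vartheta=u\tau(s)=1-\bar\Phi(\zeta)/\bar\Phi(s)$. From $b(s)=\vartheta m+(1-\vartheta)b(\zeta)$ we obtain
$$\Gamma(s):=\frac{(\log\tau)'(s)}{\mu(s,\zeta)}=\frac{b(\zeta)-b(s)}{b(\zeta)(\zeta-m)}=\frac{\vartheta\,(b(\zeta)-m)}{b(\zeta)(\zeta-m)}.$$

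If $s\ge0$, then $\zeta-m\ge u/2$ and $b(\zeta)-b(s)\le u\min\{1,b_0b(\zeta)\}$. So $b(\zeta)\Gamma\le2$ and $\Gamma\le2b_0$.

If $s<0$, then $\vartheta\le\Phi(\zeta)$, and (4) gives $\vartheta\le2(\Phi(\zeta)-\Phi(s))\le2b_0(\zeta-m)$. Since $b(\zeta)-\zeta\le b_0$, we get $b(\zeta)\Gamma\le\Phi(\zeta)+2b_0^2$.

Using $\Phi/b=1/h\le1/(2b_0)$, we conclude in both cases that
$$b(s+u)\,\Gamma(s)\le1+\frac4\pi,\qquad\Gamma(s)\le\frac1{2b_0}+2b_0<2.23.$$

If $\eta>c$, the left side of (8) is at most $0.44\log(\tau(\eta)/\tau(c))\le0.44\cdot2.23\,I\le I$.

If $\eta<c$, write $z=\eta+u$ and $b=b(z)\ge b_0$. Then
$$e^{\Lambda(\eta)}-1=b\int_0^ue^{zt-t^2/2}dt\ge\frac b{b_0}(2\Phi(u)-1)\ge\frac b{b_0}\tanh(b_0u)\ge\tanh(bu).$$
The middle inequality uses $(\operatorname{logit}\Phi)'=h\ge2b_0$. Hence $u\tau(\eta)=1-e^{-\Lambda(\eta)}\ge(1-e^{-bu})/2$. For $s\ge\eta$,
$$\frac{u\tau(s)}{b(s+u)}\le\frac{1-e^{-ub(s+u)}}{b(s+u)}\le\frac{1-e^{-ub}}b\le\frac{2u\tau(\eta)}b.$$
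Integrating $\tau'=\tau\Gamma\mu$ over $[\eta,c]$ and applying Lemma A.2 gives
$$k(z)\Big(\frac{\tau(c)}{\tau(\eta)}-1\Big)\le2\Big(1+\frac4\pi\Big)\Big(1-\frac\pi4\Big)I\le0.98\,I.$$

**Case $u=-r<0$.** Now $\eta,c\in[r,2.4]$. For $s$ in this interval, (4) gives $\mu(s,s-r)\ge1/2$. Thus $I\ge\Delta/2$, where $\Delta=|\eta-c|$.

Let $m=m(s,s-r)$, and let $w=s-r/2$ be the midpoint. Then
$$w-m=\frac{\int_0^{r/2}t\sinh(wt)\,e^{-t^2/2}dt}{\int_0^{r/2}\cosh(wt)\,e^{-t^2/2}dt}.$$
This is an average of the increasing function $t\tanh(wt)$, so deleting the decreasing factor $e^{-t^2/2}$ increases it. Using $\coth t-1/t\le t/3$ and $wr\le s^2/2\le2.88$, we get
$$w-m\le\frac r2\coth\frac{wr}2-\frac1w\le\frac{wr^2}{12}\le0.24\,r.$$
Therefore $(\log\tau)'(s)\le g(s):=b(s)-s+0.74r$, where $g$ is positive and decreasing. Since $\log b$ is concave and $\log(b(2.4)/b_0)<0.52\cdot2.4$,
$$\int_r^{2.4}g\le(2.4-r)(0.52+0.74r)<1.8.$$
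Let $\bar g$ be the average of $g$ between $\eta$ and $c$. As $g$ decreases, $\bar g\cdot(\max(\eta,c)-r)\le1.8$. Write $z=\eta-r$.

If $\eta>c$, then $\bar gz\le1.8$. The left side of (8) is at most $k_0z\,\bar g\Delta\le\Delta/2$.

If $\eta<c$, put $q=\bar g\Delta$. Then $\bar gz+q\le1.8$, so
$$k(z)\bar g\le k_0(1.8-q)\le\tfrac12(1-q/2).$$
Since $e^q-1\le q/(1-q/2)$ for $0\le q<2$, the left side of (8) is at most $k(z)(e^q-1)\le\Delta/2$. ∎

### C.3 Sign of the integrand

**Lemma C.3.** *$\Psi(u)\ge0$ for all but finitely many $u$, and $\Psi>0$ on some interval.*

*Proof.* Exclude $u=0$ and the finitely many values of $\delta$. Expression (7) is then invariant under $(y,\eta,u)\mapsto(1-y,-\eta,-u)$, so we may assume $c+u\ge0$.

*Ordering the $\gamma_t$.* The event
$$\{\delta>u\}=\Big\{\sum_th(z_t)(y_t-\Phi(z_t))>0\Big\}$$
is increasing in $y$, so each $\gamma_t\ge0$. Suppose $z_i\ge z_j\ge0$. Let $F_{00},F_{01},F_{10}$ be the probabilities of this event given the indicated values of $(y_i,y_j)$. Since $h(z_i)\ge h(z_j)$, we have $F_{00}\le F_{01}\le F_{10}$. Therefore
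$$\gamma_i-\gamma_j=\Phi(\eta_i)(F_{10}-F_{00})-\Phi(\eta_j)(F_{01}-F_{00})\ge0.$$

*Reduction to tail sums.* If $z_t<0$, then $\eta_t<c$ and $k(z_t)\le0$, so $f(\eta_t)>0$ and the term may be dropped. Among the remaining terms, $\gamma_t$ is nondecreasing in $\eta_t$. By summation by parts, it suffices to show that
$$\sum_{t:\,\eta_t\ge\eta_j}\nu_tf(\eta_t)\ge0\qquad\text{whenever }z_j\ge0.$$
Discarding nonnegative terms at the bottom of this sum, we may assume $f(\eta_j)<0$. This forces $\eta_j<c$.

*A minorant with sum zero.* Define
$$L(\eta)=\rho(c)\lambda+(\eta-c)H(\eta),\qquad H(\eta)=\rho(c)\big(\chi(\eta)-\xi(c)\big)+\lambda\rho'(c).$$
By (6), $\sum_t\nu_tL(\eta_t)=0$. Moreover,
$$\begin{aligned}f(\eta)-L(\eta)={}&\lambda\big[\rho(\eta)-\rho(c)-\rho'(c)(\eta-c)\big]\\&+(\eta-c)\big[(\rho(\eta)-\rho(c))k(z)-\rho(c)(\xi(\eta)-\xi(c))\big].\end{aligned}$$
The first line is nonnegative by convexity. At every $\eta_t$ with $z_t\ge0$, the second is nonnegative by (8), because $\xi$ decreases. So $f\ge L$ at these points.

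In particular $L(\eta_j)<0$, which implies $H(\eta_j)>0$. Since $H$ decreases, $L(\eta)<0$ for all $\eta<\eta_j$. Hence
$$\sum_{\eta_t\ge\eta_j}\nu_tf(\eta_t)\ \ge\sum_{\eta_t\ge\eta_j}\nu_tL(\eta_t)\ =-\sum_{\eta_t<\eta_j}\nu_tL(\eta_t)\ \ge0.$$

*Strictness.* The function $c$ is bounded and continuous, so $c(u_0)+u_0=0$ for some $u_0$. There $(\eta_t-c)k(z_t)=z_tk(z_t)\ge0$, so every $f(\eta_t)$ is positive near $u_0$. The increasing event $\{\delta>u\}$ contains the all-ones outcome but not the all-zeros outcome, so some $\gamma_t$ is positive. ∎

## D Proofs of main theorems

### D.1 Proof of Theorem 1

Apply (5) with $v=\beta x$ in (2). This gives $\beta Q'(c_-(R)\beta)\ge0\ge\beta Q'(c_+(R)\beta)$, which proves (b).

For non-constant $v$, the map $\theta\mapsto\sum_tv_tp_t(\theta v)$ is strictly increasing, by strict concavity of $G$. Applying (5) with $R=\operatorname{range}(v)$ therefore gives
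$$\sum_tv_tp_t(v)<\sum_tv_t\pi_t(v)\le\sum_tv_tp_t(2v).$$
The second inequality is an equality for $T=2$ and is strict for $T\ge3$. Part (a) follows from (2).

For (c), take a deterministic design and let $\alpha\to-\infty$. Then $\mathbb P(s\ge2)/\mathbb P(s=1)\to0$, so $Q/\mathbb P(s=1)$ converges to the expected objective given $s=1$. By strict concavity, $\beta_T$ converges to the solution $\theta$ of $p(\theta x)=\pi(\beta x)$ at $s=1$, whenever one exists. At $s=1$,
$$\operatorname{logit}\pi_t(v)=v_t-\log\sum_{j\ne t}e^{v_j}.$$
For $x=(1,0,\dots,0)$, this yields
$$\frac{\beta_T}\beta\ \longrightarrow\ 1+\frac1\beta\log\frac{e^\beta+T-2}{T-1}. \tag{9}$$
For $T\ge3$, the right side tends to $2$ as $\beta\to\infty$ and to $1$ as $\beta\to-\infty$. ∎

The same calculation gives the example mentioned after Corollary 2. Take $T=3$, regressors $(1,0),(0,0),(2,1)$, and $\beta=(1,0)$. As $\alpha\to-\infty$, the second coordinate of $\beta_T$ tends to $1-2\log\frac{e+e^2}{1+e^2}\approx0.63$.

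### D.2 Proof of Corollary 2

Let $v_{it}=\theta^\top x_{it}$ and $\lambda>0$. The derivatives in $\lambda$ of $\frac12\ell_P(2\lambda\theta)$, $\ell_C(\lambda\theta)$ and $\ell_P(\lambda\theta)$ have the form $\sum_{i,t}v_{it}(y_{it}-q_{it})$, summed over units with non-constant outcomes. Here $q_i$ is $p(2\lambda v_i)$, $\pi(\lambda v_i)$ and $p(\lambda v_i)$, respectively. By Appendix D.1, the three derivatives are in nondecreasing order, and the last two differ when $\theta\ne0$.

Integrating over $\lambda\in[0,1]$ proves (a). Taking $\theta=\hat\beta$ shows that the strictly concave function $\ell_C(\lambda\hat\beta)$ has nonnegative derivative at $\lambda=1/2$ and negative derivative at $\lambda=1$. This proves (b).

For (c), let $O$ be the linear map that fixes $\beta$ and negates its $\Sigma$-orthogonal complement. Replacing each $\varepsilon_t$ by $O^\top\varepsilon_t$ preserves their joint law with $y$, and $G$ does not involve $\bar x$. So $Q(O\theta)=Q(\theta)$. By strict concavity, $Q(\theta)<Q((\theta+O\theta)/2)$ unless $\theta$ is a multiple of $\beta$. Along that line, apply Theorem 1 to the scalar regressor $\beta^\top x_t$. ∎

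### D.3 Proof of Theorem 3

**Part (a).** Fix a non-constant $\eta$. We have
$$\frac{D(z)}{\sigma'(z)}=\mathbb E\Big[-\int_0^\delta\frac{\sigma'(z+u)}{\sigma'(z)}\,du\Big].$$
By log-concavity, the ratio is nonincreasing in $z$ for $u>0$ and nondecreasing for $u<0$. So the bracket is nondecreasing in $z$ for every value of $\delta$.

The values $\delta=+\infty$ and $\delta=-\infty$ both have positive probability. They give the brackets $-(1-\sigma)/\sigma'$ and $\sigma/\sigma'$. These cannot both be constant on an interval, since $\sigma/(1-\sigma)$ is strictly increasing. Hence $D/\sigma'$ is strictly increasing.

By (3), the numbers $D(\eta_t)$ sum to zero. So $D$ changes sign exactly once, from negative to positive, at some $z_*$. Therefore
$$\mathbb E[U\mid\eta]=\sum_t(\eta_t-z_*)D(\eta_t)>0,$$
and (1) completes the proof.

**Part (b).** If $\sigma'$ is not log-concave, there are $z_0<z_1$ with $(\sigma''/\sigma')(z_0)<(\sigma''/\sigma')(z_1)$. Take $\alpha=0$ and $\beta=1$, with half the periods at $x_t=z_0$ and half at $x_t=z_1$.

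Let $M(u)=\frac12(\sigma(z_0+u)+\sigma(z_1+u))$, so that $\delta=M^{-1}(\bar y)$ for the mean outcome $\bar y$. The function $g(w)=\sigma(z_1+M^{-1}(w))$ is bounded on $[0,1]$ and twice continuously differentiable near $w_0=M(0)=\mathbb E\bar y$, with
$$g''(w_0)=\frac{\sigma''(z_1)\sigma'(z_0)-\sigma''(z_0)\sigma'(z_1)}{2M'(0)^3}>0.$$
With $\kappa=1/T$, we have $\operatorname{Var}\bar y=C\kappa$ for a constant $C>0$, and $\mathbb E(\bar y-w_0)^4=O(\kappa^2)$. Taylor expansion gives
$$D(z_1)=g(w_0)-\mathbb Eg(\bar y)=-\tfrac12Cg''(w_0)\,\kappa+o(\kappa).$$
By (3), $Q'(1)=\frac T2(z_1-z_0)D(z_1)$, which is negative for large $T$. Also $Q'(0)=\mathbb E\sum_tx_t(y_t-\bar y)>0$. Hence $0<\beta_T<1$. ∎

### D.4 Proof of Theorem 4

Lemmas C.1 and C.3 give $\mathbb E[U\mid\eta]>0$ for every non-constant $\eta\in[-2.4,2.4]^T$. Such $\eta$ occur with positive probability, and $U=0$ otherwise. By (1), $\beta_T/\beta>1$. ∎

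## References

Abrevaya, J. (1997). The equivalence of two estimators of the fixed-effects logit model. *Economics Letters* 55.

Andersen, E. B. (1973). *Conditional Inference and Models for Measuring*. Mentalhygiejnisk Forlag.

Bai, Y., Mei, S., Wang, H. and Xiong, C. (2021). Don't just blame over-parametrization for over-confidence: Theoretical analysis of calibration in binary classification. arXiv:2102.07856.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Bonhomme, S., Jochmans, K. and Weidner, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.

Breslow, N. (1981). Odds ratio estimators when the data are sparse. *Biometrika* 68.

Breslow, N. and Day, N. (1980). *Statistical Methods in Cancer Research, Volume I*. IARC.

Chamberlain, G. (1980). Analysis of covariance with qualitative data. *Review of Economic Studies* 47.

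Dhaene, G. and Jochmans, K. (2015). Split-panel jackknife estimation of fixed-effect models. *Review of Economic Studies* 82.

Fernández-Val, I. (2009). Fixed effects estimation of structural parameters and marginal effects in panel probit models. *Journal of Econometrics* 150.

Fernández-Val, I. and Weidner, M. (2018). Fixed effect estimation of large T panel data models. arXiv:1709.08980.

Greene, W. (2004). The behaviour of the maximum likelihood estimator of limited dependent variable models in the presence of fixed effects. *Econometrics Journal* 7.

Hahn, J. and Newey, W. (2004). Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica* 72.

Hájek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Annals of Mathematical Statistics* 35.

Heckman, J. (1981). The incidental parameters problem and the problem of initial conditions in estimating a discrete time–discrete data stochastic process. In *Structural Analysis of Discrete Data with Econometric Applications*. MIT Press.

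Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Katz, E. (2001). Bias in conditional and unconditional fixed effects logit estimation. *Political Analysis* 9.

Neyman, J. and Scott, E. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

Owen, D. B. (1956). Tables for computing bivariate normal probabilities. *Annals of Mathematical Statistics* 27.

Wright, B. and Douglas, G. (1977). Best procedures for sample-free item analysis. *Applied Psychological Measurement* 1.

Yu, Y. (2012). On the inclusion probabilities in some unequal probability sampling plans without replacement. *Bernoulli* 18.
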